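# Detecting Violations of Every Convex Notion of Differential Privacy for Quantum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms are being proposed for tasks on sensitive data, so their privacy claims need to be checked. Guan, Fang, Huang and Ying characterized $(\epsilon,\delta)$-differential privacy of a quantum algorithm with $m$ outcomes by $2^m$ eigenvalue inequalities. We extend their characterization to every quasi-convex privacy loss. This covers Rényi privacy, concentrated privacy and adaptive composition of algorithms, as well as privacy of circuits. In any dimension $d$, a violated guarantee has a counterexample made of two states of rank at most three in a common subspace of dimension at most six. Both numbers are optimal. For $f$-divergences, we obtain an exact eigenvalue criterion that uses one auxiliary qubit.

We also verify $(\epsilon,\delta)$-privacy exactly in time $(1+m/d)^{O(d)}$, and Rényi privacy of fixed integer order in time $(m+d)^{O(\min\{m,d\})}$, up to polynomial factors. Under the Exponential Time Hypothesis, the first bound is optimal up to the constant in the exponent.

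## 1 Introduction

**Quantum Algorithms and Differential Privacy:** A quantum algorithm applies a possibly noisy circuit to an input state and measures the result. It is differentially private if nearby inputs give similar outcome distributions. Following Zhou and Ying [2], we call two inputs neighbors when their trace distance is at most $\eta$.

**Verification: From One Event to Whole Distributions:** Guan, Fang, Huang and Ying [1] found a sufficient and necessary condition for $(\epsilon,\delta)$-privacy. Each set of outcomes gives one matrix, whose extreme eigenvectors generate the worst neighbors for that set. Their counterexamples are therefore commuting states in two dimensions.

This condition has two limitations. It examines all $2^m$ sets of outcomes. It also relies on privacy being a statement about one event at a time. Rényi privacy [5], concentrated privacy [6] and the privacy of a sequence of algorithms depend on the whole outcome distribution, and different events have different worst neighbors.

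**Contributions of This Paper:** We address both limitations.

1. ***Characterization:*** We give a sufficient and necessary condition for every quasi-convex privacy loss, with an eigenvalue form for every $f$-divergence (Theorem 4.2). The main theorem of [1] is the case $f(t)=(t-e^\epsilon)_+$.
2. ***Counterexamples:*** Rank three and dimension six always suffice. They are necessary for Rényi privacy, and already for the $(\epsilon,\delta)$-privacy of two composed algorithms (Theorem 4.5).
3. ***Algorithms:*** The number of sets to examine can be reduced to $\min\{2^m,(1+m/d)^{O(d)}\}$, and we prove a matching conditional lower bound on the running time. We also give exact verifiers for Rényi privacy and for the single-qubit neighboring relation that [1] left for future work (Theorems 4.6 and 5.1).

### 1.1 Related Works and Challenges

**Exact Privacy Criteria:** Hirche, Rouzé and Stilck França [4] expressed quantum privacy through divergences and introduced a quantum Rényi version. When all states are neighbors ($\eta=1$), convexity immediately reduces such questions to pure inputs. Li, Guan and Ying [7] compute an entanglement-assisted pure privacy parameter by semidefinite programming. Alabi and Nuradha [9] prove composition bounds.

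For the local-operation neighbors of Aaronson and Rothblum [3], Guan and Qin [8] characterize the privacy profile by an infinite family of semidefinite programs. They note that this does not itself give an efficient algorithm. To our knowledge, no earlier work identifies the worst trace-distance neighbors for general divergences when $\eta<1$.

The classical argument would remove the mass common to two neighbors. This fails for quantum states, since distinct pure states have no common positive part however close they are. General rank bounds for semidefinite programs do not give constant rank either, because encoding the distance constraint takes about $d^2$ equations.

**Complexity:** Delsol, Fawzi, Kochanowski and Ramachandran [10] proved that the trace norm contraction coefficient of a measurement is NP-hard to approximate within a certain constant factor. This makes verification hard at $\epsilon=0$. Our lower bound holds for every fixed rational $e^\epsilon>1$ and tracks both $m$ and $d$. Das et al. [11] prove a lower bound of a similar kind for maximizing norms over zonotopes.

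**Techniques:** Our decomposition of neighbors uses the cosine–sine decomposition [12]. It is similar in spirit to the rank-one decomposition in Rantzer's proof of the Kalman–Yakubovich–Popov lemma [13]. Simultaneous pure-state decompositions, with equal weights, appear in quantum optimal transport [14]. We also use three standard ideas: counting constraints to bound extreme points (see [15]), enumerating sign patterns (see [16]), and backward induction for adaptive composition (see [17]).

## 2 Preliminaries

### 2.1 Quantum Algorithms

Let $\mathcal H$ have dimension $d\ge2$, so that $d=2^n$ for $n$ qubits. Vectors need not be normalized, and $t_+=\max\{t,0\}$. A state is a positive semi-definite matrix of trace one. The trace distance is
$$D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1=\max_{0\preceq P\preceq I}\operatorname{tr}P(\sigma-\rho).$$
For $0<\eta\le1$, let $\mathcal N_\eta$ be the compact convex set of pairs of states with $D(\rho,\sigma)\le\eta$.

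A quantum algorithm $\mathcal A=(\mathcal E,\{M_k\}_{k\in\mathcal O})$ consists of a channel $\mathcal E$, called its circuit, and a measurement with $m=|\mathcal O|$ outcomes. Put
$$W_k=\mathcal E^\dagger(M_k),\qquad W_S=\sum_{k\in S}W_k .$$
The outcome distribution is $\mathcal A(\rho)_k=\operatorname{tr}W_k\rho$. We discard outcomes with $W_k=0$.

The result we improve is the following.

**Theorem 2.1 ([1, Theorems 4.1 and 4.2]).** *For $\epsilon\ge0$ and $S\subseteq\mathcal O$, the maximum of $\operatorname{tr}W_S(\rho-e^\epsilon\sigma)$ over $\mathcal N_\eta$ is*
$$\delta_S=\eta\lambda_{\max}(W_S)-(e^\epsilon+\eta-1)\lambda_{\min}(W_S).$$
*It is attained at $(\eta\psi\psi^\dagger+(1-\eta)\phi\phi^\dagger,\ \phi\phi^\dagger)$, where $\psi$ and $\phi$ are unit eigenvectors for $\lambda_{\max}$ and $\lambda_{\min}$. Hence $\mathcal A$ is $(\epsilon,\delta)$-differentially private within $\eta$ exactly when $\delta\ge\max_S\delta_S$.*

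### 2.2 Mathematical Tools

We use three published results. Running times in (R1) and (R2) omit a factor polynomial in the input length.

**(CS)** [12] Every $2d\times2d$ unitary matrix has the form
$$\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix}\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}^{\dagger},$$
where $U_i,V_i$ are $d\times d$ unitaries and $\Theta$ is real and diagonal.

**(R1)** [18; 19, Theorem 13.22] Given $s>k$ integer polynomials of degree at most $\nu\ge2$ in $k$ real variables, all sign vectors they attain can be listed in time $(s/k)^k\nu^{O(k)}$.

**(R2)** [19, 20] Consider a sentence over the reals involving $s$ integer polynomials of degree at most $\nu\ge2$, with at most three quantifier blocks of sizes $k_i$. It can be decided in time $(s\nu)^{O(\prod_i k_i)}$. For a true existential sentence, an algebraic witness can be computed within the same bound.

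## 3 Formalizing Differential Privacy

This section puts the usual privacy notions into one form. All proofs are given in the appendix.

**Definition 3.1 (Privacy Loss).** A *privacy loss* is an extended-real-valued function $F(\rho,\sigma)$ whose sublevel sets $\{F\le\mu\}$ are convex. The guarantee $F\le\mu$ *holds within $\eta$* if it holds on $\mathcal N_\eta$. A pair in $\mathcal N_\eta$ with $F>\mu$ is a *counterexample*.

Write a convex function $f$ on $(0,\infty)$ as a supremum of affine functions, $f(t)=\sup_{(g,h)\in L}(gt-h)$. With the usual conventions at zero, its divergence is
$$D_f(p\|q)=\sum_kq_kf(p_k/q_k)=\sum_k\sup_{(g,h)\in L}(gp_k-hq_k).\tag{1}$$
We do not require $f(1)=0$. By (1), $D_f(\mathcal A(\rho)\|\mathcal A(\sigma))$ is convex in $(\rho,\sigma)$. Increasing functions and suprema of such quantities are privacy losses.

**Example 3.2.**

1. *$(\epsilon,\delta)$-privacy* is the guarantee $D_f\le\delta$ for $f(t)=(t-e^\epsilon)_+$. Here $L=\{(0,0),(1,e^\epsilon)\}$.
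2. *Rényi privacy* of order $\alpha>1$ bounds $\frac1{\alpha-1}\ln D_f$ for $f(t)=t^\alpha$. Here $L=\{(\alpha u^{\alpha-1},(\alpha-1)u^\alpha):u\ge0\}$.
3. *Zero-concentrated privacy* bounds the supremum over $\alpha>1$ of the Rényi loss divided by $\alpha$.
4. *Privacy of a circuit* $\mathcal E$ bounds the supremum of any of these losses over all measurements. One may instead use a jointly convex quantum divergence of $\mathcal E(\rho)$ and $\mathcal E(\sigma)$, such as relative entropy.

**Adaptive Composition:** Algorithms $\mathcal A_1,\dots,\mathcal A_T$ are run in turn on fresh inputs. Before each round, an adversary selects a pair of $\eta$-neighbors as a function of the earlier outcomes. Let $P$ be the distribution of the outcome sequence when the first state of each pair is used, and $Q$ the distribution when the second is used. The composition is $(\epsilon,\delta)$-private within $\eta$ if $P(E)\le e^\epsilon Q(E)+\delta$ for all adversaries and events $E$.

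## 4 Differential Privacy Verification

**Problem 1.** Given a privacy loss $F$ and numbers $\mu,\eta$, decide whether $F\le\mu$ holds within $\eta$, and describe a counterexample if it does not.

The following pairs turn out to be the only ones that need checking.

**Definition 4.1 (Elementary Pairs).** For $j=1,2,3$, take vectors $a_j,b_j\in\mathcal H$ and real angles $\theta_j$ such that
$$c_j=\cos\theta_j\,a_j+\sin\theta_j\,b_j,\qquad \sum_j\|a_j\|^2=\sum_j\|c_j\|^2=1,\qquad\sum_j\|b_j\|^2=\eta.\tag{2}$$
Then $\big(\sum_ja_ja_j^\dagger,\ \sum_jc_jc_j^\dagger\big)$ is an *elementary pair*.

Let $P_\theta$ be the projector onto the qubit state $\cos\theta|0\rangle+\sin\theta|1\rangle$. For Hermitian $A,B$ on $\mathcal H$, define
$$\Phi_\eta(A,B)=\inf_{x,y\in\mathbb R}\Big\{x-y+(1+\eta)\max_\theta\lambda_{\max}\big(P_0\otimes(A-xI)-P_\theta\otimes(B-yI)\big)\Big\}.$$

**Theorem 4.2 (Sufficient and Necessary Condition).**

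1. *The set $\mathcal N_\eta$ is the convex hull of the elementary pairs. Hence, for every privacy loss $F$, the guarantee $F\le\mu$ holds within $\eta$ if and only if it holds on all elementary pairs.*
2. *For all Hermitian $A,B$,*
$$\max_{(\rho,\sigma)\in\mathcal N_\eta}(\operatorname{tr}A\rho-\operatorname{tr}B\sigma)=\Phi_\eta(A,B).$$
3. *For every convex $f$, an algorithm $\mathcal A$ satisfies $D_f\le\mu$ within $\eta$ if and only if*
$$\mu\ \ge\ \sup_{(g_k,h_k)\in L,\ k\in\mathcal O}\ \Phi_\eta\Big(\sum_kg_kW_k,\ \sum_kh_kW_k\Big).\tag{3}$$

Part 1 replaces a search over $\Theta(d^2)$ real parameters by one over $O(d)$. Part 3 eliminates the input states altogether.

**Example 4.3.** For $(\epsilon,\delta)$-privacy, choosing the pairs $(g_k,h_k)$ means choosing a set $S$. The corresponding term of (3) is $\Phi_\eta(W_S,e^\epsilon W_S)=\delta_S$, so (3) becomes the criterion of Theorem 2.1. The counterexample in that theorem is the elementary pair with
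$$(a_1,b_1,\theta_1)=(\sqrt\eta\,\psi,\sqrt\eta\,\phi,\pi/2),\qquad (a_2,b_2,\theta_2)=(\sqrt{1-\eta}\,\phi,0,0)$$
and $a_3=b_3=0$. In this case the two arguments of $\Phi_\eta$ are proportional. For general $f$ they need not commute.

Theorem 4.2 also determines the exact $(\epsilon,\delta)$-privacy of a composition.

**Corollary 4.4 (Composition).** *For $x,y\ge0$, put $V_T(x,y)=(x-e^\epsilon y)_+$ and*
$$V_{i-1}(x,y)=\sup_{(\rho,\sigma)\text{ elementary}}\ \sum_kV_i\big(x\,\mathcal A_i(\rho)_k,\ y\,\mathcal A_i(\sigma)_k\big).$$
*The adaptive composition of $\mathcal A_1,\dots,\mathcal A_T$ is $(\epsilon,\delta)$-private within $\eta$ if and only if $\delta\ge V_0(1,1)$.*

An elementary pair has ranks at most three and is supported in the span of six vectors. So every violated guarantee has a counterexample of this size. None of these bounds can be lowered.

**Theorem 4.5 (Counterexamples).** *Let $0<\eta<1$ and $d\ge6$. Consider the conditions*
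$$\operatorname{rank}\rho\ge3,\qquad\operatorname{rank}\sigma\ge3,\qquad\operatorname{rank}(\rho+\sigma)\ge6.\tag{4}$$

1. *Let $f$ be convex and three times continuously differentiable near $1$, with $f''(1)>0$. There are a three-outcome algorithm and a number $\mu$ such that $D_f\le\mu$ fails within $\eta$, and every counterexample satisfies (4).*
2. *For every $\epsilon>0$, there are two algorithms and a number $\delta$ such that their adaptive composition is not $(\epsilon,\delta)$-private within $\eta$, and every violating adversary starts with a pair satisfying (4).*

Part 1 includes relative entropy and every finite Rényi order $\alpha>1$. A verifier that tested only the two-dimensional pairs of Theorem 2.1 would therefore accept false claims for these notions.

### 4.1 Differential Privacy Verification Algorithm

The input consists of the matrices $W_k$, with entries in $\mathbb Q(i)$, and rational values of $e^\epsilon,\delta,\eta,\mu$ as needed. Let $\ell$ be its bit length.

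> **Algorithm 1: $(\epsilon,\delta)$-privacy**
> 1. If $m\le20d$, let $\mathcal C$ contain all subsets of $\mathcal O$. Otherwise use (R1) to list
> $$\mathcal C=\big\{\{k:\psi^\dagger W_k\psi>\phi^\dagger W_k\phi\}\ :\ \psi,\phi\in\mathcal H\big\}.$$
> 2. If some $S\in\mathcal C$ has $\delta_S>\delta$, return **false** and the pair from Theorem 2.1.
> 3. Return **true**.

> **Algorithm 2: Rényi privacy, $D_f\le\mu$ for $f(t)=t^\alpha$**
> 1. If $m\le d$, decide (3) using (R2) and return the answer.
> 2. If some $W_k$ is singular, return **false**.
> 3. Use (R2) to look for an elementary counterexample. Return **true** if there is none, and **false** otherwise.

**Correctness:** The family $\mathcal C$ always contains a set maximizing $\delta_S$. It does not depend on $\epsilon,\delta,\eta$, so it can be reused for all parameters. Algorithm 2 applies parts 3 and 1 of Theorem 4.2.

**Complexity:** The next theorem also covers the neighbors of [3]. Two $n$-qubit states are *single-qubit neighbors* if one is obtained from the other by a channel acting on one qubit.

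**Theorem 4.6.** *Up to a factor $\ell^{O(1)}$, the following can be decided exactly:*

1. *$(\epsilon,\delta)$-privacy within $\eta$, in time $\min\{2^m,(1+m/d)^{O(d)}\}$;*
2. *$(\epsilon,\delta)$-privacy for single-qubit neighbors, in the same time;*
3. *Rényi privacy within $\eta$ of any fixed integer order $\alpha\ge2$, in time $(m+d)^{O(\min\{m,d\})}$.*

*In particular, all three problems take polynomial time when either $m$ or $d$ is fixed.*

***Remark.*** The gain over $2^m$ occurs when $m$ is much larger than $d$, for example when many ancillas are measured. The input matrices still have size exponential in the number of qubits.

## 5 Evaluation

Our evaluation is theoretical. The table compares the results with those of [1], omitting polynomial factors.

| Problem | Guan et al. [1] | This paper |
|---|---|---|
| Exact criterion | $(\epsilon,\delta)$-privacy | every quasi-convex loss |
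| Verifying $(\epsilon,\delta)$-privacy | $2^m$ | $\min\{2^m,(1+m/d)^{O(d)}\}$ |
| Verifying it for single-qubit neighbors | left open | the same bound |
| Verifying Rényi privacy of integer order | not treated | $(m+d)^{O(\min\{m,d\})}$ |

The Exponential Time Hypothesis (ETH) [21] states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. It implies that Algorithm 1 is optimal up to the constant in the exponent.

**Theorem 5.1 (Optimality).** *Assume ETH. There is $c_0>0$ with the following property. Fix rationals $e^\epsilon>1$ and $0<\eta\le1$. Then $(\epsilon,\delta)$-privacy within $\eta$, with $\delta$ part of the input, cannot be decided*

1. *in time $(1+m/d)^{c_0d}\ell^{O(1)}$, even on instances with $m=\Theta(d^\beta)$ for any one fixed rational $\beta>0$;*
2. *in time $\varphi(d)\,m^{c_0d}\ell^{O(1)}$, for any function $\varphi$.*

***Remark.*** Theorems 4.5 and 5.1 concern exact verification. The gaps in their constructions are small, and we make no corresponding claim about approximation.

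## 6 Conclusion

Every pair of trace-distance neighbors is a mixture of elementary pairs. This extends the criterion of [1] to all quasi-convex privacy losses and shows that counterexamples need exactly six dimensions in the worst case. Under ETH, we also determined the cost of exact $(\epsilon,\delta)$-verification up to the constant in the exponent. We leave open whether our running time for Rényi privacy is optimal.

# Appendix

## A The Proof of Theorem 4.2

**Lemma A.1.** *A pair $(\rho,\sigma)$ lies in $\mathcal N_\eta$ if and only if it equals $(\sum_ja_ja_j^\dagger,\sum_jc_jc_j^\dagger)$ for a finite family, of any size, satisfying (2).*

*Proof.* Given such a family, both sums are states. With $c_j'=-\sin\theta_j\,a_j+\cos\theta_j\,b_j$, we have
$$c_jc_j^\dagger+c_j'c_j'^\dagger=a_ja_j^\dagger+b_jb_j^\dagger.$$
Thus $\sigma-\rho\preceq\sum_jb_jb_j^\dagger$, and so $\operatorname{tr}P(\sigma-\rho)\le\eta$ whenever $0\preceq P\preceq I$.

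Conversely, let $(\rho,\sigma)\in\mathcal N_\eta$. The positive and negative parts of $\rho-\sigma$ both have trace $D(\rho,\sigma)$. Adding the same positive semi-definite matrix to both gives $\rho-\sigma=\Delta_+-\Delta_-$ with $\Delta_\pm\succeq0$ and $\operatorname{tr}\Delta_\pm=\eta$. The $d\times2d$ matrices
$$X=\big(\rho^{1/2}\ \ \Delta_-^{1/2}\big),\qquad Y=\big(\sigma^{1/2}\ \ \Delta_+^{1/2}\big)$$
satisfy $XX^\dagger=YY^\dagger$. Hence $Y=XU$ for a unitary $U$. Applying (CS) to $U$ and comparing the first block columns gives
$$\sigma^{1/2}V_1=\rho^{1/2}U_1\cos\Theta+\Delta_-^{1/2}U_2\sin\Theta.$$
Let $a_j,b_j,c_j$ be the columns of $\rho^{1/2}U_1$, $\Delta_-^{1/2}U_2$ and $\sigma^{1/2}V_1$, and let $\theta_j=\Theta_{jj}$. The sums of their outer products are $\rho$, $\Delta_-$ and $\sigma$, respectively. So (2) holds. ∎

*Proof of part 1.* Elementary pairs lie in the convex set $\mathcal N_\eta$ by the lemma. Conversely, represent $(\rho,\sigma)\in\mathcal N_\eta$ as in the lemma, discarding terms with $a_j=b_j=0$. Consider
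$$\Big\{\lambda\ge0:\ \sum_j\lambda_j\|a_j\|^2=1,\quad\sum_j\lambda_j\|c_j\|^2=1,\quad\sum_j\lambda_j\|b_j\|^2=\eta\Big\}.$$
Adding the first and third equations shows that this polyhedron is bounded. It contains the all-ones vector, which is therefore a convex combination of its vertices.

There are three equations, so each vertex has at most three nonzero coordinates. Rescaling $a_j,b_j$ by $\sqrt{\lambda_j}$ shows that the linear map
$$\lambda\mapsto\Big(\sum_j\lambda_ja_ja_j^\dagger,\ \sum_j\lambda_jc_jc_j^\dagger\Big)$$
sends each vertex to an elementary pair. It sends the all-ones vector to $(\rho,\sigma)$. This proves the convex hull statement. The statement about $F$ follows because $\{F\le\mu\}$ is convex.

*Proof of part 2.* Let $\mathcal K$ be the convex hull of the pairs $(aa^\dagger,cc^\dagger)$ with
$$c=\cos\theta\,a+\sin\theta\,b,\qquad\|a\|^2+\|b\|^2=1+\eta.$$
These generators form a compact set, so $\mathcal K$ is compact. By rescaling, $\mathcal K$ consists of all finite sums of pairs $(a_ja_j^\dagger,c_jc_j^\dagger)$ with $c_j$ as in (2) and $\sum_j(\|a_j\|^2+\|b_j\|^2)=1+\eta$. Lemma A.1 thus gives
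$$\mathcal N_\eta=\{(\rho,\sigma)\in\mathcal K:\operatorname{tr}\rho=\operatorname{tr}\sigma=1\}.$$
The required maximum is therefore
$$\max_{(\rho,\sigma)\in\mathcal K}\ \inf_{x,y\in\mathbb R}\ \big\{x-y+\operatorname{tr}(A-xI)\rho-\operatorname{tr}(B-yI)\sigma\big\}.$$
The expression is affine in each group of variables, and $\mathcal K$ is compact and convex. The minimax theorem [22] lets us exchange the maximum and the infimum.

For fixed $x,y$, the maximum is attained at a generator. With $z=|0\rangle\otimes a+|1\rangle\otimes b$,
$$a^\dagger(A-xI)a-c^\dagger(B-yI)c=z^\dagger\big(P_0\otimes(A-xI)-P_\theta\otimes(B-yI)\big)z.$$
Maximizing over $\theta$ and over $\|z\|^2=1+\eta$ gives the expression defining $\Phi_\eta(A,B)$.

*Proof of part 3.* By (1),
$$D_f(\mathcal A(\rho)\|\mathcal A(\sigma))=\sup_{(g_k,h_k)\in L}\Big[\operatorname{tr}\Big(\sum_kg_kW_k\Big)\rho-\operatorname{tr}\Big(\sum_kh_kW_k\Big)\sigma\Big].$$
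Take the supremum over $\mathcal N_\eta$, exchange the two suprema, and apply part 2. ∎

## B The Proof of Corollary 4.4

First define the $V_i$ with suprema over all of $\mathcal N_\eta$. For a fixed adversary, the least valid $\delta$ is $\sum_o(P(o)-e^\epsilon Q(o))_+$, summed over outcome sequences $o$.

Suppose a history of length $i$ has probabilities $x$ and $y$ under $P$ and $Q$. The adversary chooses separately after different histories. By backward induction, $V_i(x,y)$ is therefore the supremum of the total contribution of this history's continuations. So $V_0(1,1)$ is the least $\delta$ valid for all adversaries.

The function $V_T$ is convex. If $V_i$ is convex, then the sum in the recursion is convex in $(x,y)$ for fixed $(\rho,\sigma)$, so $V_{i-1}$ is convex. The sum is also convex in $(\rho,\sigma)$ for fixed $(x,y)$. By Theorem 4.2(1), every supremum may be restricted to elementary pairs. ∎

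## C The Proof of Theorem 4.5

We construct a pair satisfying (4), and then a weak measurement whose worst neighbors are close to that pair.

**Step 1: Three planes.** Take six orthonormal vectors $e_j^+,e_j^-$, $j=1,2,3$. Choose $s_j\in(0,1)$ so that the numbers $r_j=(1-s_j^2)/(1+s_j^2)$ satisfy
$$r_3<\eta<r_1<r_2.$$
In particular, the $s_j$ are distinct. Let $(x_j,y_j)$ be $(1,2),(2,1),(1,1)$ for $j=1,2,3$, and put
$$u_j=(x_j+y_js_j^2)^{-1/2},\qquad v_j=(x_js_j^2+y_j)^{-1/2}.$$
Then $u_1>v_1$, $u_2<v_2$ and $u_3=v_3$.

In the plane with basis $(e_j^+,e_j^-)$, define
$$a_j=\begin{pmatrix}u_j\\s_jv_j\end{pmatrix},\qquad c_j=\begin{pmatrix}s_ju_j\\v_j\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
$$R=x_j\begin{pmatrix}s_jv_j\\-u_j\end{pmatrix}\begin{pmatrix}s_jv_j\\-u_j\end{pmatrix}^{\!\dagger},\qquad R'=y_j\begin{pmatrix}v_j\\-s_ju_j\end{pmatrix}\begin{pmatrix}v_j\\-s_ju_j\end{pmatrix}^{\!\dagger}.$$
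Extend these block-diagonally, with $Z=0$ and $R=R'=I/2$ on the complement of the three planes. Then $R,R'\succeq0$, with kernels $\operatorname{span}\{a_j\}$ and $\operatorname{span}\{c_j\}$, respectively.

In each plane, $R+R'$ is positive semi-definite with unit diagonal. Hence $G=(I-R-R')/2$ is off-diagonal in each plane and zero on the complement. It satisfies $ZG+GZ=0$ and $4G^2\preceq I$.

**Step 2: A distinguished pair.** Write $\Delta=\rho-\sigma$, $z=\operatorname{tr}Z\Delta$ and $g=\operatorname{tr}G\Delta$. We claim that exactly one pair $(\rho_*,\sigma_*)\in\mathcal N_\eta$ satisfies
$$z=2\eta,\qquad\operatorname{tr}R\rho=\operatorname{tr}R'\sigma=0,\tag{5}$$
and that it satisfies (4).

Suppose (5) holds. Since $\|\Delta\|_1\le2\eta$, the positive and negative parts of $\Delta$ are supported in the $+1$ and $-1$ eigenspaces of $Z$. Thus $(e_i^+)^\dagger\Delta e_j^-=0$ for all $i,j$. The last two conditions in (5) give
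$$\rho=\sum_{i,j}X_{ij}a_ia_j^\dagger,\qquad\sigma=\sum_{i,j}Y_{ij}c_ic_j^\dagger,\qquad X,Y\succeq0.$$
The vanishing entries of $\Delta$ now say that $s_jX_{ij}=s_iY_{ij}$. Exchanging $i,j$ and conjugating gives $s_iX_{ij}=s_jY_{ij}$. As the $s_j$ are positive and distinct, $X=Y=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_j\ge0$.

For any such $\lambda$, the $j$th block of $\Delta$ is $\lambda_j(1-s_j^2)\operatorname{diag}(u_j^2,-v_j^2)$, so $z=\|\Delta\|_1$. Put $\pi_j=\lambda_j(1+s_j^2)(u_j^2+v_j^2)/2$. The remaining requirements are $\operatorname{tr}(\rho+\sigma)=2$, $z=2\eta$ and $\operatorname{tr}\Delta=0$. They read
$$\sum_j\pi_j=1,\qquad\sum_j\pi_jr_j=\eta,\qquad\sum_j\pi_jr_j\frac{u_j^2-v_j^2}{u_j^2+v_j^2}=0.$$
The coefficients in the third equation are positive, negative and zero, in that order. It therefore fixes a positive ratio $\pi_1:\pi_2$. Since $r_3<\eta<r_1<r_2$, the first two equations then have a unique solution, and all its coordinates are positive. The vectors $a_j,c_j$ span the $j$th plane, so (4) follows. This proves the claim.

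**Step 3: The measurement.** For small $t>0$, put $Z_t=Z-t\eta R/2$ and
$$(H_1,H_2,H_3)=(Z_t-G,\ -Z_t-G,\ G),\qquad(w_1,w_2,w_3)=(\tfrac14,\tfrac14,\tfrac12).$$
Since $\sum_kw_kH_k=0$, the matrices $W_k=w_k(I+tH_k)$ form a measurement. Let $\mathcal A$ apply it after the identity circuit.

With $\xi_k=\operatorname{tr}H_k\Delta$, the outcome probabilities satisfy $q_k=w_k(1+t\operatorname{tr}H_k\sigma)$ and $p_k-q_k=tw_k\xi_k$. Taylor's theorem gives, uniformly on $\mathcal N_\eta$,
$$D_f=f(1)+\frac{f''(1)t^2}2\sum_kw_k\xi_k^2(1-t\operatorname{tr}H_k\sigma)+\frac{f'''(1)t^3}6\sum_kw_k\xi_k^3+o(t^3).$$
Here $\sum_kw_k\xi_k^2=\frac12(\operatorname{tr}Z_t\Delta)^2+g^2$. Collecting powers of $t$,
$$D_f=f(1)+\frac{f''(1)t^2}4\big(F_0+tF_1+o(t)\big),\qquad F_0=z^2+2g^2,\tag{6}$$
where $F_1$ is a continuous function of the pair that does not depend on $t$.

When $g=0$, we have $\xi_1=-\xi_2$ and $\xi_3=0$. The cubic sum then vanishes, and
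$$F_1=z^2\operatorname{tr}G\sigma-\eta z\operatorname{tr}R\Delta.$$
Because $g=0$, this expression is unchanged when $\rho$ and $\sigma$ are exchanged. If also $z=2\eta$, it becomes
$$F_1=2\eta^2\big(1-\operatorname{tr}R\rho-\operatorname{tr}R'\sigma\big).\tag{7}$$

**Step 4: Locating the maximizers.** By anticommutation, $(\cos\theta\,Z+2\sin\theta\,G)^2\preceq I$ for every $\theta$. Hence $z^2+4g^2\le\|\Delta\|_1^2\le4\eta^2$. It follows that $F_0\le4\eta^2$, with equality exactly when $z=\pm2\eta$, in which case $g=0$.

By (7) and Step 2, among these equality cases $F_1$ has maximum $2\eta^2$. It is attained only at $(\rho_*,\sigma_*)$ and $(\sigma_*,\rho_*)$.

Let $\mathcal L$ be the compact set of pairs in $\mathcal N_\eta$ that fail (4). Suppose that, along a sequence $t\to0$, some maximizer $\omega_t$ of $D_f$ over $\mathcal N_\eta$ lies in $\mathcal L$. Pass to a subsequence with limit $\omega\in\mathcal L$. Comparing with $(\rho_*,\sigma_*)$ in (6) gives
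$$F_0(\omega_t)+tF_1(\omega_t)\ge4\eta^2+2\eta^2t-o(t).$$
Thus $F_0(\omega)=4\eta^2$. Since $F_0(\omega_t)\le4\eta^2$, we also get $F_1(\omega)\ge2\eta^2$. So $\omega$ is one of the two pairs above, contradicting $\omega\in\mathcal L$.

Therefore, for all sufficiently small $t>0$,
$$\max_{\mathcal L}D_f<\max_{\mathcal N_\eta}D_f.\tag{8}$$
Taking $\mu=\max_{\mathcal L}D_f$ proves part 1. The argument used $f$ only near $1$.

**Step 5: Composition.** Let $\mathcal A_2$ be the qubit algorithm with $J$ outcomes and matrices
$$W_k'=\int_{(k-1)/J}^{k/J}\operatorname{diag}(2u,\,2-2u)\,du.$$
For $\gamma\ge1$, the symmetry $u\mapsto1-u$ gives
$$\max_S\big(\lambda_{\max}(W_S')-\gamma\lambda_{\min}(W_S')\big)=\int_0^1\big(2u-\gamma(2-2u)\big)_+\,du+O(\gamma/J)=\frac1{1+\gamma}+O(\gamma/J).$$
Let $T=2$ and $x\in[e^{-\epsilon},e^\epsilon]$. Apply Theorem 2.1 to $\mathcal A_2$ with $e^\epsilon/x$ in place of $e^\epsilon$, so that $\gamma=1+(e^\epsilon/x-1)/\eta$. As $J\to\infty$, uniformly in $x$,
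$$V_1(x,1)\longrightarrow f(x):=\frac{\eta^2x^2}{e^\epsilon+(2\eta-1)x}.$$
This function is smooth near $1$, with $f''(1)=2\eta^2e^{2\epsilon}/(e^\epsilon+2\eta-1)^3>0$.

Let $\mathcal A_1$ be the algorithm of Step 3. Fix $t$ so small that (8) holds for this $f$ and all ratios $p_k/q_k$ lie in $[e^{-\epsilon},e^\epsilon]$. Since $V_1$ is positively homogeneous, the best value an adversary can reach from a given first pair is $\sum_kq_kV_1(p_k/q_k,1)$.

This converges to $D_f$ uniformly on $\mathcal N_\eta$, so the strict inequality (8) persists for large $J$. Any $\delta$ strictly between its two sides proves part 2. ∎

## D The Proof of Theorem 4.6

A Hermitian matrix $K$ has a positive eigenvalue if and only if some coefficient of $\det(\lambda I-K)$ is negative. Indeed, nonpositive eigenvalues give nonnegative coefficients, and a monic polynomial with nonnegative coefficients has no positive root.

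Suppose $K$ has size $O(d)$ and its entries are polynomials of bounded degree in $v$ real variables. These coefficients then have degree $O(d)$, and interpolation computes them in time $d^{O(v)}\ell^{O(1)}$. This turns the condition $\lambda_{\max}(K)>0$ into a formula suitable for (R2).

*Part 1.* We have
$$\max_S\delta_S=\max_{\|\psi\|^2=\eta,\ \|\phi\|^2=e^\epsilon+\eta-1}\ \max_S\sum_{k\in S}\big(\psi^\dagger W_k\psi-\phi^\dagger W_k\phi\big).$$
The inner maximum is attained by the set of positive terms, which belongs to $\mathcal C$. Hence Algorithm 1 is correct. Each test $\delta_S>\delta$ compares two real algebraic numbers of degree at most $d$ and takes polynomial time.

Testing all subsets always gives the bound $2^m$, which is $(1+m/d)^{O(d)}$ when $m\le20d$. When $m>20d$, (R1) is applied to $m$ quadratic polynomials in $4d$ variables. It lists $\mathcal C$ in time $(m/d)^{O(d)}\ell^{O(1)}$.

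*Part 2.* Fix the changed qubit and the order of the pair, for which there are $2n$ choices. A channel $\Lambda$ on that qubit has four $2\times2$ Kraus matrices. It is thus described by $32$ real variables subject to quadratic equations. According to the order of the pair, put
$$B_k(\Lambda)=W_k-e^\epsilon\Lambda^\dagger(W_k)\quad\text{or}\quad B_k(\Lambda)=\Lambda^\dagger(W_k)-e^\epsilon W_k.$$
A violation exists exactly when $\lambda_{\max}\big(\sum_{k\in S}B_k(\Lambda)\big)>\delta$ for some $S$ and $\Lambda$.

For fixed $S$, this is an existential sentence in $32$ variables with $O(d)$ polynomials of degree $O(d)$. By (R2), it is decided in polynomial time. A witness $\Lambda$ and a top eigenvector give a counterexample.

As in part 1, it suffices to test the sets $\{k:\psi^\dagger B_k(\Lambda)\psi>0\}$. These come from $m$ polynomials of degree at most four in $2d+32<20d$ variables. Use (R1) if $m>20d$, and all subsets otherwise. The same bounds follow.

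*Part 3.* Suppose $m\le d$. For $u\in\mathbb R^m$, put
$$K=P_0\otimes\Big(\alpha\sum_ku_k^{\alpha-1}W_k-xI\Big)-P_\theta\otimes\Big((\alpha-1)\sum_ku_k^\alpha W_k-yI\Big).$$
By (3), the guarantee fails exactly when
$$\exists\,u\ge0,\ \zeta>0\quad\forall x,y\quad\exists\theta:\qquad\lambda_{\max}\big((1+\eta)K+(x-y-\mu-\zeta)I\big)>0.$$
Represent $\theta$ by a point $(\cos\theta,\sin\theta)$ on the unit circle. The quantifier blocks have sizes $m+1$, $2$ and $2$, and there are $O(d)$ polynomials of degree $O(d)$. So (R2) takes time $d^{O(m)}\ell^{O(1)}$.

Now suppose $m>d$. If some $W_k$ is singular, the pair of Theorem 2.1 for $S=\{k\}$ has $p_k>0=q_k$, and the loss is infinite. Otherwise every $q_k$ is positive, and a violation means
$$\sum_kp_k^\alpha\prod_{l\ne k}q_l^{\alpha-1}>\mu\prod_lq_l^{\alpha-1}.$$
By Theorem 4.2(1), we may restrict to elementary pairs. These are described by $12d+6$ real variables and six equations of bounded degree. The displayed inequality has degree $O(m)$ in those variables. Expanding it and applying (R2) takes time $m^{O(d)}\ell^{O(1)}$. ∎

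## E The Proof of Theorem 5.1

The textbook reduction from 3-SAT to Subset Sum turns $v$ variables and $w$ clauses into $2(v+w)$ integers with $v+w$ decimal digits. Together with the sparsification lemma [21], ETH therefore gives a constant $c_1>0$ such that Subset Sum with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{c_1N})$.

**Step 1: Lists.** Split the integers into $r\le N$ groups of size at most $\lceil N/r\rceil$. Let $\Gamma_i$ be the set of subset sums of group $i$, and subtract the target from every element of $\Gamma_1$. The instance is solvable exactly when $l_1+\dots+l_r=0$ for some $l_i\in\Gamma_i$.

We construct a verification instance for any
$$d\ge r+2,\qquad m\ge r2^{\lceil N/r\rceil}+1.\tag{9}$$

**Step 2: Quadratic forms.** Let the integer $B\ge1$ bound the absolute values of all list elements, and put $\xi=1/(2rB)$. For each $k=(i,l)$ with $l\in\Gamma_i$, define $G_k\succeq0$ on vectors $x=(x_0,\dots,x_{d-2})$ by
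$$x^\dagger G_kx=\sum_{j\ge1}|x_j|^2+\frac{(r+1)^2}{\xi^2}\Big(|x_i-\xi lx_0|^2+|x_1+\dots+x_r|^2\Big).$$
Set
$$\Psi=\max_{\|x\|=1}\sum_k\big(\tfrac12-x^\dagger G_kx\big)_+.$$

If $l_1,\dots,l_r$ is a solution, normalize the vector $(1,\xi l_1,\dots,\xi l_r,0,\dots,0)$. For each of the $r$ indices $k=(i,l_i)$, it gives $x^\dagger G_kx\le r\xi^2B^2=1/(4r)$. Hence $\Psi\ge r/2-1/4$.

Conversely, suppose a unit vector has $x^\dagger G_{(i,l)}x<1/2$. Then $|x_0|^2>1/2$, and the numbers $y_j=x_j/(\xi x_0)$ satisfy
$$|y_i-l|<\frac1{r+1},\qquad|y_1+\dots+y_r|<\frac1{r+1}.$$
For each $i$, at most one integer $l$ can do this. If every $i$ had such an $l_i$, then $|\sum_il_i|<1$, which gives a solution. So without a solution, at most $r-1$ terms are positive and $\Psi\le(r-1)/2$.

**Step 3: The measurement.** Put
$$\gamma=\frac{e^\epsilon+\eta-1}{\eta}>1,\qquad\tau=\frac{\min\{1,\gamma-1\}}{1+\max_k\operatorname{tr}G_k},\qquad w=\frac{\gamma-1}{\gamma^2m}.$$
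On $\mathbb C\oplus\mathbb C^{d-1}$, define for each list index $k$
$$W_k=w\Big[\gamma\ \oplus\ \big(I+\tau(G_k-\tfrac12I)\big)\Big].$$
Then $0\preceq W_k\preceq w\gamma I$. The remainder $I-\sum_kW_k$ therefore lies between $I/\gamma$ and $I$. Divide it equally among the remaining outcomes, of which there is at least one by (9).

We have $\delta_S=\eta(\lambda_{\max}(W_S)-\gamma\lambda_{\min}(W_S))$, which is subadditive on disjoint sets. Each remaining outcome has $\delta_{\{k\}}\le0$ and can be omitted when maximizing.

For a set $S$ of list indices, $\lambda_{\max}(W_S)=w\gamma|S|$, and the least eigenvalue is attained in the second block. Thus
$$\delta_S=\eta\gamma w\tau\max_{\|x\|=1}\sum_{k\in S}\big(\tfrac12-x^\dagger G_kx\big),\qquad\max_S\delta_S=\eta\gamma w\tau\,\Psi.$$
Choose $\delta=\eta\gamma w\tau(r-1)/2$. By Theorem 2.1 and Step 2, the algorithm is $(\epsilon,\delta)$-private exactly when the Subset Sum instance has no solution. All entries are rational, and the construction takes time polynomial in $m,d,N$.

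**Step 4: Parameters.** Put $c_0=c_1/4$. For part 1, choose the parameters as follows.

- If $\beta\le1$, take $r=N$, $m=2N+1$ and $d=\lceil m^{1/\beta}\rceil$. Then (9) holds and $(1+m/d)^d\le e^{2N+1}$.
- If $\beta>1$, take $r=\lceil2N/((\beta-1)\log_2N)\rceil$, $d=r+2$ and $m=\lceil d^\beta\rceil$. Since $2^{\lceil N/r\rceil}\le2N^{(\beta-1)/2}$, condition (9) holds for large $N$. Moreover, $d\log_2(1+m/d)=(2+o(1))N$.

In both cases the instance has size polynomial in $N$, and $(1+m/d)^d=O(2^{3N})$. An algorithm as in part 1 would solve Subset Sum in time $2^{3c_0N}N^{O(1)}=O(2^{c_1N})$, a contradiction.

For part 2, let $r\ge2$ be a constant and take equality in (9). Then $d\le2r$ and $m=O(2^{N/r})$. The supposed algorithm would solve Subset Sum in time $2^{(2c_0+C/r)N}N^{O(1)}$, where $C$ does not depend on $r$. For sufficiently large $r$ this is $O(2^{c_1N})$, again a contradiction. ∎
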